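# Sharp Limits of Certainty Equivalent Guarantees in Robust Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case arrival time of the robust Learning Model Predictive Controller (LMPC) of Rosolia, Zhang and Borrelli is determined. This controller acts on linear systems with convex constraints and costs and with polytopic additive disturbances, but its performance bound concerns the disturbance-free system. If $R$ bounds its predicted costs, then without disturbances the stage cost drops below one within $R$ steps. We first bound this time, for every disturbance sequence, by the passage time of a scalar recursion. Then we construct a system on which, for every horizon, a suitably chosen learning run makes the LMPC attain the bound along all sequences at once, up to an arbitrarily small change of its parameters. For scalar uniform noise, the worst-case expected time is $(e^\gamma+o(1))/(R\rho(R))=R^{(1+o(1))R}$, where $\rho$ is the Dickman function. In the example the delay is caused by learning: an earlier iteration meets the same performance bound under all disturbances, and no later iteration recovers.

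## I. Introduction

Learning MPC builds the terminal set and terminal cost of a predictive controller from earlier executions of a task. For deterministic systems with a fixed initial state, the realized cost does not increase between iterations [2], and conditions for optimality at convergence are known [3]. Rosolia, Zhang and Borrelli [1] extended the method to additive disturbances. Their guarantees are robust constraint satisfaction, Input-to-State Stability (ISS), and a non-increasing bound on the cost of the certainty equivalent system. These guarantees leave open how long the disturbed system takes to approach its target, and whether learning can make this time longer.

The effect of disturbances on controllers that minimize a nominal cost has mostly been bounded from above. For affine disturbance feedback, ISS follows from Lipschitz continuity of a convex value function [4]. Recent bounds for certainty equivalent adaptive MPC are given in [5]. In the other direction, nonlinear MPC can have no robustness margin at all [6].

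Random disturbances allow stronger conclusions. Muñoz-Carpintero and Cannon [7] use ISS to obtain almost sure convergence to a robust invariant set when small disturbances have positive probability; see also [8]. Such arguments wait for a long stretch of small disturbances. We are not aware of a result showing that this wait is necessary for a convex predictive controller, or determining its worst-case length.

In this paper we answer both questions for the controller of [1]. Let $R$ bound the optimal values of its programs, and let $\tau$ be the first time at which the stage cost is below one. We show that:

*i)* $\tau$ is at most the passage time of a scalar recursion driven by the relative size of the disturbances.

*ii)* For every horizon and every disturbance polytope with the origin in its relative interior, some system and learning run attain this bound, up to an arbitrarily small change of its parameters.

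*iii)* For zero-mean uniform noise of dimension $d$, the worst-case value of $\mathbb E\tau$ is $R^{(d+o(1))R}$. For $d=1$ we obtain its exact asymptotics.

Compared with the literature above, the main contribution is *ii)*. The proof of *i)* is the shifting argument of [1], [4], with convexity in place of a Lipschitz constant. The recursion is a classical perpetuity, whose stationary law, thin tails and connection with the Dickman function are known [9]–[11]. What is new is that it describes the worst case of a predictive controller. Robust LMPC schemes with other objectives or terminal ingredients, such as [12], [13], are not covered.

This paper is organized as follows. Section II introduces the recursion, and Section III recalls the controller. Section IV proves the upper bound, Section V constructs the example, and Section VI treats random disturbances.

## II. Technical Background

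We write $s_+=\max\{s,0\}$, and $|x|_{\mathcal O}$ for the Euclidean distance from $x$ to a set $\mathcal O$. Throughout, $\mathcal W$ is a polytope of dimension $d\ge1$ with $l$ vertices and with the origin in its relative interior.

**Definition 1 (Relative size).** For $w\in\mathcal W$, let $\theta(w)=\min\{\theta\ge0:w\in\theta\mathcal W\}$.

The function $\theta$ is convex and piecewise linear. It takes values in $[0,1]$ and equals one at the vertices.

**Definition 2 (Comparison time).** Given $1\le p\le R$ and disturbances $w_0,w_1,\ldots$, set $\theta_t=\theta(w_t)$ and
$$y_0=p,\qquad y_{t+1}=(1-\theta_t)(y_t-1)+\theta_tR. \tag{1}$$
The comparison time is $\sigma(p,R)=\min\{t:y_t<1\}$, where $\min\varnothing=\infty$.

In the variable $r_t=R+1-y_t$, this reads
$$r_{t+1}=1+(1-\theta_t)r_t,\qquad \sigma(p,R)=\min\{t:r_t>R\}. \tag{2}$$

**Definition 3 (Dickman function).** The function $\rho$ vanishes on $(-\infty,0)$, equals one on $[0,1]$, is continuous on $[0,\infty)$, and satisfies $r\rho'(r)=-\rho(r-1)$ for $r>1$.

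It is known that $\rho>0$ on $[0,\infty)$ and that $\int_0^\infty\rho=e^\gamma$, where $\gamma$ is Euler's constant [14, Ch. III.5].

## III. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad w_t\in\mathcal W .$$

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact and convex and contain the origin. A polytope $\mathcal O\subseteq\mathcal X$ and a gain $K$ satisfy $(A+BK)\mathcal O+\mathcal W\subseteq\mathcal O$ and $K\mathcal O\subseteq\mathcal U$.

**Assumption 2.** The stage cost $h$ is continuous, convex and nonnegative, and it vanishes on $\mathcal O\times K\mathcal O$.

### A. The Robust LMPC

We recall the design of [1]. After iteration $j$, the controller holds a finite list of triples $(x^i,u^i,c^i)$. For $j=0$, these are the triples $(x,Kx,0)$ with $x$ a vertex of $\mathcal O$. The safe set $\mathcal{CS}^j$ is the convex hull of the stored states, and
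$$Q^j(x)=\min\Big\{\sum_i\lambda_ic^i:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix^i=x\Big\}.$$

A *safe policy* applies $\sum_i\lambda_iu^i$ for some convex weights representing the current state. The safe policy that uses minimizing weights is denoted by $\kappa^{j,*}$. By [1, Props. 1 and 2], every safe policy satisfies the constraints and keeps $\mathcal{CS}^j$ robustly invariant, and
$$Q^j(x)\ge h(x,\kappa^{j,*}(x))+Q^j(Ax+B\kappa^{j,*}(x)). \tag{3}$$

At iteration $j$, a *plan* has horizon $N$ and a switching time $m\in\{0,\ldots,N\}$. Its first $m$ inputs are affine in the past disturbances, and its remaining inputs come from safe policies. For all disturbances, it must satisfy the constraints and be in $\mathcal{CS}^{j-1}$ at step $m$. Its cost is evaluated along the disturbance-free trajectory:
$$\sum_{k=0}^{N-1}h(\bar x_k,\bar u_k)+Q^{j-1}(\bar x_N).$$

Let $C^j_m(x)$ be the least cost of a plan from $x$ with switching time $m$, with value $\infty$ if there is none. A plan with $m=0$ is also a plan with $m=1$, so the optimal cost is $J^j(x)=\min_{1\le m\le N}C^j_m(x)$. The LMPC applies the first input of an optimal plan. By (3), $J^j\le Q^{j-1}$ on $\mathcal{CS}^{j-1}$.

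After the iteration, each plan used is expanded along all sequences of vertices of $\mathcal W$. The nodes at depth $N$ receive the value of $Q^{j-1}$. A node $x$ at depth $k<N$ with input $u$ receives
$$c=h(x,u)+\min\Big\{\sum_i\beta_ic^i:\ \beta\ge0,\ \sum_i\beta_i=1,\ \sum_i\beta_ix^i=Ax+Bu\Big\}, \tag{4}$$
where $i$ ranges over the nodes at depth $k+1$. The triple $(x,u,c)$ is then stored.

A *run* is a sequence of iterations. It is specified by feasible initial conditions, durations, disturbances and, in case of ties, a choice of optimal plans.

### B. Arrival Time and Cost Range

The *arrival time* of a closed-loop trajectory and the *cost range* of iteration $j$ are
$$\tau=\min\{t:h(x_t,u_t)<1\},\qquad R^j=\sup\{C^j_m(x):1\le m\le N,\ C^j_m(x)<\infty\}.$$
The threshold one is a normalization, since $h$ can be rescaled. Induction on (4) gives $R^j\le jN\max_{\mathcal X\times\mathcal U}h$.

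## IV. Performance Bound for the Uncertain System

**Theorem 1.** Let Assumptions 1 and 2 hold. Consider the LMPC of iteration $j$, and let $1\le p\le R$ satisfy $J^j(x_0)\le p$ and $R^j\le R$. Then, for every disturbance sequence, $\tau\le\sigma(p,R)$ and
$$\sum_{t=0}^{T}h(x_t,u_t)\le p+R\sum_{t=0}^{T-1}\theta_t\qquad\text{for all }T\ge0. \tag{5}$$

*Proof:* Each $C^j_m$ is convex. Indeed, the safe policies affect the cost only through their weights along the disturbance-free trajectory, and any such weights extend to safe policies. The program is jointly convex in the initial state, these weights and the coefficients of the affine inputs.

Take an optimal plan at $x_t$, with switching time $m\ge1$. Write $h_t=h(x_t,u_t)$, $\bar x=Ax_t+Bu_t$ and $m'=\max\{1,m-1\}$. Fix the first disturbance $w$, drop the first step, and append $\kappa^{j-1,*}$. This gives a plan at $\bar x+w$ with switching time $m'$. Hence
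$$C^j_{m'}(\bar x+w)\le R\quad\text{for all }w\in\mathcal W,\qquad C^j_{m'}(\bar x)\le J^j(x_t)-h_t,$$
where the second inequality uses (3). Since $w_t=\theta_tw$ for some $w\in\mathcal W$, convexity gives
$$J^j(x_{t+1})\le(1-\theta_t)\big(J^j(x_t)-h_t\big)+\theta_tR. \tag{6}$$

For $t<\tau$ we have $h_t\ge1$. Comparing (6) with (1) therefore gives $J^j(x_t)\le y_t$ for $t\le\tau$. Since $J^j(x_t)\ge h_t$, it follows that $y_t\ge1$ for $t<\tau$, so $\tau\le\sigma(p,R)$.

Finally, (6) implies $h_t\le J^j(x_t)-J^j(x_{t+1})+\theta_tR$. Summing over $t<T$ and adding $h_T\le J^j(x_T)$ gives (5). ∎

## V. A Matching Example

The proof of Theorem 1 keeps only one number from each time step. This section shows that, in the worst case, nothing is lost by doing so.

### A. System and Stage Cost

Fix $R\ge1$, $\varepsilon\in(0,1]$, and a polytope $\Omega\subset\mathbb R^d$ with $l$ vertices and the origin in its interior. Let $\delta=1/\lceil4/\varepsilon\rceil$, let $\Lambda$ be the multiple of $\delta$ in $[R+2\delta,R+3\delta)$, and let $G=\{0,\delta,\ldots,\Lambda\}$. For $g\in G\setminus\{\Lambda\}$, define the affine functions
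$$\psi_g(q)=q(\Lambda-q)+(q-g)(q-g-\delta),$$
and set $\psi=\min_g\psi_g$. Then $\psi=\psi_g$ on $[g,g+\delta]$, and $0\le\psi(q)\le q(\Lambda-q)$ on $[0,\Lambda]$. Let
$$\mathcal Z=\{z=(a,q,b):\ 0\le a\le1,\ 0\le q\le\Lambda,\ 0\le b\le\psi(q)\}.$$

One may read $a$ as the work done in one step, $q$ as the work left, and $b$ as a discount received for accepting exposure to the disturbance. For $\omega\in\Omega$ of relative size $\theta$, the work left after the disturbance is
$$v(z,\omega)=\max\Big\{q,\ \ q+\frac b\Lambda-\Lambda(1-\theta),\ \ \max_{\substack{g\in G\\ \delta\le g\le\Lambda-2\delta}}\Big[q+\theta(\Lambda-g-\delta)-\frac{\Lambda}{\delta^2}\big(\psi_g(q)-b\big)\Big]\Big\}. \tag{7}$$
This function is convex and piecewise affine.

**Proposition 1.** On $\mathcal Z\times\Omega$:

1. $q\le v\le\Lambda$.
2. $v=q$ if $b=0$ or $\omega=0$.
3. $v\ge q+b/\Lambda$ if $\omega$ is a vertex of $\Omega$.
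4. $v\ge(1-\theta)q+\theta(\Lambda-\delta)$ if $b=\psi(q)$ and $\delta\le q\le\Lambda-\delta$.

*Proof:* See the Appendix. ∎

The state is $x=(z,\omega)\in\mathcal Z\times\Omega$, the input is $\zeta\in\mathcal Z$, and the disturbance is $w\in\Omega$. The dynamics and the remaining constraint are
$$x^+=(\zeta,w),\qquad a(\zeta)+q(\zeta)\ge v(x). \tag{8}$$
For a weight $\eta\in(0,1]$ chosen below, the stage cost is
$$h(x,\zeta)=f(\zeta)+\eta f(z),\qquad f(a,q,b)=a+\eta\Big(q-\frac b{2\Lambda}\Big). \tag{9}$$
Since $b\le\Lambda q$, we have $f\ge a+\eta q/2$ on $\mathcal Z$.

The constraint in (8) couples the state and the input. To put it in the form of Section III, add a state $\xi\in\mathbb R^{3+d}$ and an input $\hat x=(\hat z,\hat\omega)$, with $\xi^+=(z,\omega)-\hat x$. Set
$$\mathcal X=\mathcal Z\times\Omega\times\{0\},\qquad \mathcal U=\{(\zeta,\hat x)\in\mathcal Z\times\mathcal Z\times\Omega:\ a(\zeta)+q(\zeta)\ge v(\hat x)\},$$
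$$\mathcal O=\mathcal W=\{0\}\times\Omega\times\{0\},\qquad K(z,\omega,\xi)=(0,z,\omega).$$
These sets are polytopes, $A+BK=0$, and Assumption 1 holds. The state constraint forces $\hat x=(z,\omega)$. This copy is affine in the disturbances whenever the previous input is, and interpolation of stored data preserves it. The plans of the two formulations therefore correspond exactly, and we suppress $\xi$ and $\hat x$ below.

On $\mathcal Z$, the function $f$ equals the norm $\|z\|_f=\max\{|f(z)|,\frac{\eta}{2\Lambda}\|z\|_\infty\}$. On admissible pairs, (9) is thus $\operatorname{dist}(x,\mathcal O)+\operatorname{dist}(u,K\mathcal O)$ in the norms
$$\tfrac\eta2\|z\|_f+\|\omega\|_1+\|\xi\|_1\qquad\text{and}\qquad\|\zeta\|_f+\tfrac\eta2\|\hat z\|_f+\|\hat\omega\|_1 .$$
We define $h$ everywhere by this formula. It satisfies Assumption 2 and [1, Assumption 3].

### B. Q-Function and Optimal Plans

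For $s\in[0,\Lambda]$, define a cautious and an exposed input:
$$\mu_0(s)=\big(\min\{1,s\},\,(s-1)_+,\,0\big),\qquad \mu_1(s)=\big(\min\{1,s\},\,(s-1)_+,\,\psi((s-1)_+)\big).$$
Define also
$$H(s)=s+\eta\sum_{i\ge1}(s-i)_+,\qquad \Psi(x)=\eta f(z)+(1+\eta)H(v(x)).$$
The maps $\mu_0$, $\mu_1$ and $H$ are affine between consecutive points of $G$. The function $\Psi$ is convex and vanishes on $\mathcal O$. It converges uniformly to $v$ as $\eta\to0$, and we fix $\eta$ so that $\Psi\le v+\delta$ on $\mathcal X$.

If $\zeta=(a,q,b)\in\mathcal Z$ and $a+q\ge s$, then
$$f(\zeta)+H(q+b/\Lambda)\ge H(s),\quad\text{with equality if and only if }\zeta=\mu_0(s). \tag{10}$$
Indeed, $H$ has slope at least one, so the left side is at least
$$(a+q)+\eta\sum_{i\ge0}(q-i)_++\frac b{2\Lambda},$$
with equality when $b=0$. Moreover, $a\le1$ forces $q\ge(s-1)_+$. The equality case of (10) gives
$$\Psi(x)=h(x,\zeta)+\Psi(\zeta,w)\quad\text{for }\zeta=\mu_0(v(x))\text{ and all }w\in\Omega. \tag{11}$$

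**Proposition 2.** In every run and for every $j$, $Q^j\ge\Psi$ on $\mathcal{CS}^j$.

*Proof:* See the Appendix. ∎

Since $Q^j$ is non-increasing in $j$, an equality $Q^j(x)=\Psi(x)$ persists at all later iterations. We call the data *cautious* if every stored input has $b=0$ and every stored state has $b=0$ or $\omega=0$.

**Proposition 3.** Let $x\in\mathcal X$ and $s=v(x)$.

1. If the data are cautious, every plan at $x$ costs at least $\Psi(x)$. Equality requires the first input to be $\mu_0(s)$.
2. Suppose that $Q^{j-1}=\Psi$ on $\mathcal Z\times\{0\}$, and that some plan at $x$ has the disturbance-free inputs $\mu_1((s-k)_+)$, $0\le k<N$. Then every optimal plan at $x$ starts with $\mu_1(s)$.

*Proof:* See the Appendix. ∎

### C. Closed-Loop Properties

For $1\le p\le R$, let $x^{(p)}=((0,p+\delta,0),0)$.

**Theorem 2.** Consider the system of Section V-A, which has $2d+6$ states. For every horizon $N\ge1$, there are a run and indices $j_1<j_2=O(lR/\varepsilon)$ with the following properties. They hold for all $p\in[1,R]$, however the run is continued after iteration $j_2$.

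1. For all $j>j_1$, we have $R^j\le R+\varepsilon$ and $Q^{j-1}(x^{(p)})=Q^{j_1}(x^{(p)})\le p+\varepsilon$.
2. Start the LMPC of iteration $j_1+1$ at $x^{(p)}$. For every disturbance sequence, its total cost is $Q^{j_1}(x^{(p)})$, and $x_t\in\mathcal O$ for all $t\ge\lceil p\rceil+2$.
3. Start the LMPC of any iteration $j>j_2$ at $x^{(p)}$. For every disturbance sequence, $\tau\ge\sigma(p,R)$, and $|x_t|_{\mathcal O}\ge1$ for all $t\le\sigma(p,R)$.

*Proof:* For $g\in G$, let
$$V_g=\{0,1\}\times\{g\}\times\{0,\psi(g)\},\qquad S_g=\{x\in\mathcal X:\ q\le g,\text{ and }b=0\text{ or }\omega=0\}.$$
The part of $\mathcal Z$ with $g-\delta\le q\le g$ is the convex hull of $V_{g-\delta}\cup V_g$. The run has three phases, each with $O(l\Lambda/\delta)$ iterations. The durations of these iterations and the disturbances acting in them are arbitrary.

*Phase 1.* For each $g\in G$ in increasing order, start one iteration from each $(z,0)$ with $z\in V_g$. Also start one from each $((a,g,0),\omega)$ with $a\in\{0,1\}$ and $\omega$ a vertex of $\Omega$. We claim that after level $g$ the data are cautious, the safe set contains $S_g$, and $Q=\Psi$ on $S_g$.

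The initial data are cautious. During level $g$, let $x\in S_g$ be the current state and put $s=v(x)\le g$. Consider the *cautious plan*, which has $m=N$ and applies $\mu_0((s-k)_+)$ at step $k$ regardless of the disturbances. Its later states lie in $S_{g-\delta}$ if $g>0$, and in $\mathcal O$ if $g=0$. It is therefore feasible, and by (11) it costs $\Psi(x)$. By Proposition 3.1 it is optimal, and we let the controller select it.

The state then remains in $S_g$ and the data remain cautious. All nodes of a given depth have the same value of $\Psi$, so (4) and (11) store the cost $\Psi(x)$ at the root. Each point of $S_g$ with $q\ge(g-\delta)_+$ is a convex combination of initial conditions from the levels $(g-\delta)_+$ and $g$. At all these points $\Psi$ equals $\eta f(z)+(1+\eta)H(q)$, which is affine on this range of $q$. Thus $Q\le\Psi$ there, and Proposition 2 completes the induction.

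Let $j_1$ be the last iteration of this phase. For $j>j_1$, $x\in\mathcal X$ and $1\le m\le N$, apply the cautious inputs for $m$ steps and $\kappa^{j-1,*}$ afterwards. This plan is feasible, and by (3) and (11) it costs at most $\Psi(x)$. Hence the domain of the controller is all of $\mathcal X$, and $R^j\le\Lambda+\delta\le R+\varepsilon$. Also $Q^{j-1}(x^{(p)})=\Psi(x^{(p)})\le p+2\delta$. This proves statement 1.

At iteration $j_1+1$, Proposition 3.1 shows that the policy is $\mu_0(v(x))$ on $\mathcal X$. Therefore $v(x_t)=(p+\delta-t)_+$, and the state is in $\mathcal O$ one step after this quantity vanishes. By (11), the total cost is $\Psi(x^{(p)})$. This proves statement 2.

*Phase 2.* Start one iteration from each vertex of $\mathcal X$. Afterwards, the safe set is $\mathcal X$.

*Phase 3.* For each $g\in G$ in increasing order, start one iteration from each $(z,0)$ with $z\in V_g$. We claim that after level $g$, every state-input pair $((z,0),\mu_1(q))$ with $z=(a,q,b)\in\mathcal Z$ and $q\le g$ is a convex combination of stored pairs.

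For an initial condition at level $g$, consider the inputs $\mu_1((g-k)_+)$. The first is admissible with $m=1$, because the safe set is $\mathcal X$. If $g>0$, the later disturbance-free states have $q\le g-\delta$, so by induction safe policies supply the remaining inputs. If $g=0$, these states and inputs are zero, and the initial data supply them. By Proposition 3.2, the controller applies and stores $\mu_1(g)$. The claim follows because $\mu_1$ is affine between grid points.

Let $j_2$ be the last iteration of this phase. For every $j>j_2$, the same argument applies at each $x\in\mathcal X$. The policy is therefore $\mu_1(v(x))$, whatever further data have been stored.

*Closed loop.* Start this policy at $x^{(p)}$ and put $s_t=v(x_t)$. We show that $s_t\ge y_t+\delta$ for $t\le\sigma(p,R)$. Equality holds at $t=0$. Suppose that the inequality holds at some $t<\sigma(p,R)$. Then $1+\delta\le s_t\le\Lambda$, so the input is $(1,s_t-1,\psi(s_t-1))$. Proposition 1.4 and $\Lambda-\delta\ge R+\delta$ give
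$$s_{t+1}\ge(1-\theta_t)(s_t-1)+\theta_t(\Lambda-\delta)\ge y_{t+1}+\delta .$$
Each of these inputs has $a=1$, so $h(x_t,u_t)\ge1$ and $|x_{t+1}|_{\mathcal O}\ge1$. Since also $|x_0|_{\mathcal O}\ge1$, statement 3 follows. ∎

**Remark 1.** The critical relative disturbance size is $1/R$. If $\sup_t\theta_t<1/R$, then (2) gives $\sigma<\infty$, so every LMPC with $R^j\le R$ arrives. If $\theta_t=1/R$ for all $t$ and $p=1$, then $y_t=1$ for all $t$. The example then stays at distance at least one from $\mathcal O$ forever and pays at least one per step. Letting $\varepsilon\to0$ shows that the gain $R$ in (5) cannot be multiplied by any constant less than one.

## VI. Expected Arrival Time

Suppose now that $\mathcal W$ has its centroid at the origin, and that the disturbances are independent and uniform on $\mathcal W$. They have zero mean, as assumed in [1], and $\mathbb P(\theta_t\le s)=s^d$ for $s\in[0,1]$.

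**Proposition 4.** For fixed $d$ and $R\to\infty$, $\log\mathbb E\sigma(R,R)=(d+o(1))R\log R$. For $d=1$ and $R\ge1$,
$$\mathbb E\sigma(1,R)=\frac{1}{R\rho(R)}\int_0^R\rho(r)\,dr, \tag{12}$$
and $\mathbb E\sigma(R,R)/\mathbb E\sigma(1,R)\to1$ as $R\to\infty$.

*Proof:* See the Appendix. ∎

Fix $N\ge1$. Let $T_d(R)$ be the supremum of $\mathbb E\tau$ over all systems satisfying Assumptions 1 and 2 with such $d$-dimensional noise, all runs, all iterations with $R^j\le R$, and all feasible initial states.

**Theorem 3.** For every horizon $N$ and every $R>1$, we have $T_d(R)=\mathbb E\sigma(R,R)$. In particular, for fixed $d$ and $R\to\infty$,
$$T_d(R)=R^{(d+o(1))R},\qquad T_1(R)=\frac{e^\gamma+o(1)}{R\rho(R)} .$$

*Proof:* Theorem 1 with $p=R$ gives $T_d(R)\le\mathbb E\sigma(R,R)$. For $1\le R'<R$, apply Theorem 2 with parameter $R'$, with $p=R'$ and with $\varepsilon\le R-R'$. This gives $T_d(R)\ge\mathbb E\sigma(R',R')$.

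In both cases the recursion (2) starts at $r_0=1$. As $R'\uparrow R$, the time $\sigma(R',R')$ increases to $\min\{t:r_t\ge R\}$. This equals $\sigma(R,R)$ almost surely, because $r_t$ has no atoms for $t\ge1$. Monotone convergence and Proposition 4 finish the proof. ∎

To illustrate, take scalar uniform noise and the state $x^{(1)}$, whose certainty equivalent cost bound is at most $1+\varepsilon$. The controller of iteration $j_1+1$ reaches $\mathcal O$ within three steps under all disturbances. For every controller after iteration $j_2$, both the expected arrival time and the expected cost are at least (12). The table evaluates this quantity.

| $R$ | $5$ | $10$ | $20$ |
|---|---|---|---|
| $\mathbb E\sigma(1,R)$, rounded | $1.0\cdot10^{3}$ | $6.4\cdot10^{9}$ | $3.6\cdot10^{27}$ |

**Remark 2.** In the simulations of [1], the safe policy costs slightly more than the LMPC. The order can be reversed by a superexponential factor.

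Let $N=1$ and $d=1$. The weights in (4) are then the barycentric coordinates of the origin in $\mathcal W$. By convexity and monotonicity of the $Q$-functions, every stored triple satisfies
$$c\ge h(x,u)+\mathbb E\,Q^j(Ax+Bu+w)$$
for zero-mean $w$ (the Edmundson–Madansky inequality). The right side is convex in $(x,u)$. Averaging with the minimizing weights and summing over time shows that $\kappa^{j,*}$ has expected total cost at most $Q^j(x_0)$. From $x^{(1)}$ this is at most $1+\varepsilon$, while for $j\ge j_2$ the LMPC built on the same data has expected cost at least (12).

## VII. Conclusions

We determined how much the cost certificate of robust LMPC implies about arrival under disturbances. A scalar recursion bounds the arrival time along every disturbance sequence, and an example attains this bound for every horizon, up to an arbitrarily small change of parameters. In that example, additional data replace a controller whose cost is unaffected by disturbances with one whose expected arrival time is superexponential in $R$. The performance bound of [1] therefore does not extend to the expected cost, even up to a factor exponential in the cost range.

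These are worst-case statements. The example uses chosen initial conditions, a specific choice among optimal plans in Phase 1, and constraint sets with empty interior that encode a mixed constraint. We make no claim about typical systems.

## Appendix

### A. Proof of Proposition 1

Let $P_g=\Lambda\delta^{-2}(\psi_g(q)-b)$, which is nonnegative on $\mathcal Z$.

1. Since $b\le q(\Lambda-q)$, the second term of (7) is at most $q+b/\Lambda\le\Lambda$. The term indexed by $g$ is at most $\Lambda+(q-g-\delta)-P_g$. If $q\le g+\delta$, this is at most $\Lambda$. Otherwise $P_g\ge\Lambda\delta^{-2}(q-g)(q-g-\delta)\ge q-g-\delta$, with the same conclusion.
2. If $\omega=0$, every term is at most $q$, because $b\le\Lambda^2$ and $P_g\ge0$. If $b=0$, the second term is at most $q$. For $\delta\le g\le\Lambda-2\delta$, the affine function $\psi_g$ is at least $\delta^2$ at both $0$ and $\Lambda$. Hence $P_g\ge\Lambda$, and the remaining terms are also at most $q$.
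3. Use the second term with $\theta=1$.
4. Choose $g$ in the range of (7) with $g\le q\le g+\delta$. Then $P_g=0$, and its term is at least $q+\theta(\Lambda-q-\delta)$. ∎

### B. Proof of Proposition 2

Since $\Psi$ is convex, it suffices to show that $c\ge\Psi(x)$ for every stored triple. This holds for the initial data. We use induction on $j$ and, within each tree, backward induction on the depth. At depth $N$, the inequality is the hypothesis on $Q^{j-1}$.

Consider a node $x$ with input $\zeta=(a,q,b)$. Every node $x^i=(z^i,\omega^i)$ at the next depth has $\omega^i$ at a vertex of $\Omega$. By Proposition 1.3,
$$c^i\ge\Psi(x^i)\ge\eta f(z^i)+(1+\eta)H(q^i+b^i/\Lambda).$$
The right side is convex in $z^i$, and the weights in (4) satisfy $\sum_i\beta_iz^i=\zeta$. Therefore, by (8) and (10),
$$c\ge\eta f(z)+(1+\eta)\big[f(\zeta)+H(q+b/\Lambda)\big]\ge\Psi(x).\qquad∎$$

### C. Proof of Proposition 3

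Consider a plan with switching time $m\ge1$ and disturbance-free inputs $\zeta_k=(a_k,q_k,b_k)$. By Proposition 2, its cost is at least
$$\eta f(z)+(1+\eta)\Big[\sum_{k=0}^{N-1}f(\zeta_k)+H(q_{N-1})\Big], \tag{13}$$
with equality if $Q^{j-1}=\Psi$ at its disturbance-free terminal state. With $q_{-1}=s$, constraint (8) gives
$$a_k+q_k\ge q_{k-1},\qquad 0\le k<N. \tag{14}$$

*Part 1.* For $k\ge m$ we have $b_k=0$, since these inputs interpolate stored inputs. Also $b_{m-1}=0$. Indeed, $(\zeta_{m-1},\omega)$ must lie in the safe set for a vertex $\omega$ of $\Omega$. Only stored states with this same $\omega$ can carry weight in its representation, and they all have $b=0$.

Put $s_0=s$ and $s_{k+1}=q_k+b_k/\Lambda$. We claim that $a_k+q_k\ge s_k$ for all $k<N$. For $k=0$ and for $k\ge m$, this is (14). For $1\le k<m$, Proposition 1.3 gives the corresponding inequality along every sequence of vertex disturbances, and both of its sides are affine in the disturbances. Averaging over independent zero-mean random vertices proves the claim.

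Now (10) gives $f(\zeta_k)+H(s_{k+1})\ge H(s_k)$ for each $k$, and $s_N=q_{N-1}$. Summing shows that (13) is at least $\Psi(x)$. Equality requires equality at $k=0$, that is, $\zeta_0=\mu_0(s)$.

*Part 2.* The bracket in (13) equals
$$s+\sum_k(a_k+q_k-q_{k-1})+\eta\sum_k\Big(q_k-\frac{b_k}{2\Lambda}\Big)+\eta\sum_{i\ge1}(q_{N-1}-i)_+ .$$
By (14), the terms of the first sum are nonnegative and $q_k\ge(s-k-1)_+$. Moreover, $b_k\le\psi(q_k)$, and $q-\psi(q)/(2\Lambda)$ is strictly increasing because the slopes of $\psi$ are at most $\Lambda$.

The expression is therefore minimized exactly when, for every $k$, (14) is tight, $q_k=(s-k-1)_+$ and $b_k=\psi(q_k)$. These conditions say that $\zeta_k=\mu_1((s-k)_+)$. By hypothesis, some plan has these inputs and its cost equals (13). Hence every optimal plan has the same disturbance-free inputs. ∎

### D. Proof of Proposition 4

*Upper bound.* As in [7], we wait for a stretch of small disturbances. Let $0<\nu<1$ and $L=\lceil R/(1-\nu)\rceil$. Before stopping we have $y_t\le R$, and $\theta_t\le\nu/R$ implies $y_{t+1}\le y_t-1+\nu$. Thus $L$ consecutive such steps stop the recursion, and
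$$\mathbb E\sigma(p,R)\le L(R/\nu)^{dL}<\infty.$$
For large $R$, the choice $\nu=1/\log R$ gives the required upper bound.

*Lower bound.* Let $R>1$, $\alpha=d\log R$ and $r_*=dR/\alpha$. Since $\mathbb Ee^{-s\theta}\le d!/s^d$ for $s>0$, one step of (2) from $r\ge r_*$ satisfies
$$\mathbb Ee^{\alpha r^+}\le e^{\alpha r}R^d\,\frac{d!}{(dR)^d}\le e^{\alpha r}.$$
For $r\le r_*$, monotonicity gives $\mathbb Ee^{\alpha r^+}\le e^{\alpha r_*}=e^{dR}$. Hence $e^{\alpha r_t}-te^{dR}$ is a supermartingale. Up to time $\sigma$ we have $r_t\le R+1$, so optional stopping from $r_0=1$ yields
$$\mathbb E\sigma(R,R)\ge(R^{dR}-R^d)e^{-dR}.$$

*Exact formula.* Let $d=1$, so that $r^+=1+Ur$ with $U$ uniform on $[0,1]$. Let $\phi(r)$ be the expected time to exceed $R$ from $r>0$. It is bounded and vanishes for $r>R$. Conditioning on the first step gives
$$r\phi(r)=r+\int_0^r\phi(1+s)\,ds,\qquad 0<r\le R.$$
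We use the classical pairing of a differential-difference equation with its adjoint. Almost everywhere on $(0,R)$,
$$\frac{d}{dr}\big[r\phi(r)\rho(r)\big]=\rho(r)+\phi(r+1)\rho(r)-\phi(r)\rho(r-1).$$
The integrals of the last two terms over $[0,R]$ cancel. Thus $R\phi(R)\rho(R)=\int_0^R\rho$. Since $\mathbb E\sigma(1,R)=\phi(R)$, this is (12).

*Comparison of initial values.* We have $\mathbb E\sigma(R,R)=\phi(1)$, and $\phi(1)\ge\phi(R)$ by monotonicity. Call a step a *reset* if $Ur\le1$. Conditional on the past and on a reset, the next value is uniform on $[1,2]$, exactly as for a step from $r=1$. Therefore $\phi(R)\ge P\phi(1)$, where $P$ is the probability that the chain started at $R$ resets before exceeding $R$.

For $r\ge1$,
$$\mathbb E\big[r^+\mathbf 1_{\text{no reset}}\big]=\frac{(r-1)(r+3)}{2r}\le\frac{2r}3 .$$
Since $r_t\ge1$, the probability of no reset in $t$ steps is at most $R(2/3)^t$. Each step from $r\le R$ exceeds $R$ with probability at most $1/R$. Hence $1-P\le t/R+R(2/3)^t$, which tends to zero for $t=\lceil\sqrt R\rceil$. ∎

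## References

[1] U. Rosolia, X. Zhang, and F. Borrelli, "Robust learning model predictive control for linear systems performing iterative tasks," arXiv:1911.09234.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," arXiv:1609.01387.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153.

[4] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[5] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843.

[6] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, 2004.

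[7] D. Muñoz-Carpintero and M. Cannon, "Convergence of stochastic nonlinear systems and implications for stochastic model predictive control," arXiv:1908.00483.

[8] R. D. McAllister and P. Mohajerin Esfahani, "Distributionally robust model predictive control: Closed-loop guarantees and scalable algorithms," arXiv:2309.12758.

[9] C. M. Goldie and R. Grübel, "Perpetuities with thin tails," *Advances in Applied Probability*, vol. 28, 1996.

[10] P. Hitczenko and J. Wesołowski, "Perpetuities with thin tails, revisited," arXiv:0912.1694.

[11] J. A. Fill and M. Huber, "Perfect simulation of Vervaat perpetuities," *Electronic Journal of Probability*, vol. 15, pp. 96–109, 2010.

[12] U. Rosolia and F. Borrelli, "Sample-based learning model predictive control for linear uncertain systems," arXiv:1904.06432.

[13] H. Petrenz, J. Köhler, and F. Borrelli, "Robust MPC for uncertain linear systems – combining model adaptation and iterative learning," arXiv:2504.11261.

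[14] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., American Mathematical Society, 2015.
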